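# Convolutive Bounded Component Analysis from Records of Nearly Linear Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—The separation guarantee of deterministic convolutive Bounded Component Analysis (BCA) assumes that the source record visits all $2^{pP}$ vertices of a box, where $p$ is the number of sources and $P$ is the length of the overall response. This article obtains exact separation from one noiseless record of length $O(P(p+\log P))$. The sources may be correlated and non-stationary. We assume that their samples are independent given an arbitrary latent process, that each sample takes either extreme value with conditional probability at least $\delta$, and that the sample covariance of the source windows has norm at most $B$. The constants depend only on $\delta$ and $B$. With high probability, for every FIR-equalizable channel, the global maxima of a frequency-domain volume ratio are then exactly the perfect separators. Without the covariance bound, $O(pP^2)$ samples suffice. When the separator is at least as long as the channel, this criterion needs more than $pP/2$ samples, so the first bound has optimal order if $\log P=O(p)$. We also show that the published guarantee for the finite-window criterion is false as stated. We correct it for sufficiently long windows and channels that are equalizable at every delay.

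**Index Terms**—Bounded Component Analysis, Convolutive Blind Source Separation, Dependent Sources, Sample Complexity.

## I. INTRODUCTION

Blind source separation recovers signals from their mixtures without training data. For bounded sources, the shape of the support can take the place of statistical independence. Pham used output ranges as a contrast for bounded independent sources [2]. Cruces introduced BCA, which admits dependent sources [3], and Erdogan formulated it as the maximization of a volume ratio [4].

For convolutive mixtures, contrasts that combine output ranges with a frequency integral of a log-determinant appear in the stationary settings of Pham [5] and of Inan and Erdogan [6]. The closest work is the deterministic framework of Inan and Erdogan [1]. Its main result, Theorem 3, states that the global maxima of a sample-based volume ratio are the perfect separators, provided that the stacked source vectors contain every vertex of their bounding box. This requires at least $2^{pP}$ samples. The 4-QAM experiment of [1] has 10 real sources and $P=12$, for which the requirement is $2^{120}$.

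For instantaneous mixtures, Tatli and Erdogan [7] and Hu and Huang [8] replaced vertex inclusion by a sufficient scattering condition. Dean, Wootters and Goldsmith gave finite-sample guarantees for small memoryless systems [9]. The convex hull of $O(n)$ independent random vectors in $\mathbb R^n$ is known to contain a large canonical body [10], [11]. Convolutive data, however, consist of overlapping windows, and keeping only disjoint ones loses a factor of $P$. Results on random convolutions include covariance bounds [12], [13], small-ball estimates [14] and embedding theorems [15]. Exact separation needs a range bound that holds for all filters at once and is tight at the perfect extractors, so a bound up to a constant factor is not enough.

This article proves such a bound. Its contributions are:

1) We give a frequency-domain scattering condition under which the global maxima of a blind criterion are exactly the perfect separators, for any equalizable channel (Theorem 1).
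2) Our main result (Theorem 3) establishes this condition from $O(P(p+\log P))$ samples. It applies to conditionally independent source samples with mass at their extremes and bounded sample covariance. For sources that only come close to their extremes, it gives approximate separation.
3) We prove a lower bound of order $pP$ for this criterion when the separator is at least as long as the channel (Proposition 2).
4) We give a counterexample to [1, Theorem 3] (Proposition 1). We then prove that the criterion of [1] does separate under our scattering condition if its window is long enough and every delay is attainable (Theorem 2).

Section II gives the setup, Section III the results and Section IV examples of sources. Section V concludes, and the proofs are in the Appendix.

*Notation:* A filter $g$ with $\ell$ taps is the row vector formed by $g(0),\dots,g(\ell-1)$, and $\hat g(\omega)=\sum_l g(l)e^{-j\omega l}$. The symbol $\oint$ is the average over $\omega\in[0,2\pi]$, and $e_i$ is a standard basis vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values. Positive constants $C,c$ may change from line to line.

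## II. CONVOLUTIVE BCA SETUP

We use the noiseless model of [1]:

- There are $p$ real sources $s(k)$ and $q\ge p$ mixtures $y(k)=\sum_{l=0}^{L-1}H(l)s(k-l)$, observed for $k=1,\dots,N$.
- A $p\times q$ separator $W$ with $M$ taps produces $T=N-M+1$ output vectors $o$. The overall filter $G=W*H$ has $P=L+M-1$ taps and rows $g_1,\dots,g_p$.
- A separator is *perfect* if each $g_m$ has exactly one nonzero entry and these entries belong to distinct sources. We assume that the channel is *equalizable*, that is, a perfect separator with $M$ taps exists. It is *equalizable at every delay* if every $G$ with $P$ taps is attainable.
- After a shift and scaling of each source, which the receiver need not know, $|s_m(k)|\le1+\varepsilon$ with $0\le\varepsilon\le1$. Exact separation will correspond to $\varepsilon=0$.

The source record has length $N_s=T+P-1$. Its windows of length $P$, stacked into vectors, are $x_1,\dots,x_T\in\mathbb R^{pP}$. We write $R_\ell$ for the sample covariance of its windows of length $\ell$. Define the half-range and the average gain of a filter by

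$$\rho(g)=\tfrac12\big(\max_t gx_t-\min_t gx_t\big),\qquad \|g\|_{\rm av}=\oint\|\hat g(\omega)\|_2 .$$

Then $\|g\|_\infty\le\|g\|_{\rm av}\le\|g\|_2$. Let $g^\flat$ be $g$ with its first entry of largest magnitude set to zero. That entry belongs to the *dominant source* of $g$. The relative interference is $\iota(g)=\|g^\flat\|_{\rm av}/\|g\|_{\rm av}\le2$.

The assumption of [1] reads as follows.

**Assumption (A1):** $\varepsilon=0$ and the $x_t$ include all points of $\{-1,1\}^{pP}$.

We replace it with a weaker condition (see Appendix A).

**Assumption (A2):** $\rho(g)\ge\|g\|_{\rm av}+\frac14\|g^\flat\|_{\rm av}$ for every filter $g$ with $P$ taps.

For the record length analysis we use a random source model.

**Assumption (A3):** There are a random element $Z$ and a number $\delta>0$ such that, given $Z$, the samples $s_m(k)$ are independent and satisfy

$$\Pr(s_m(k)\ge1\mid Z)\ge\delta,\qquad \Pr(s_m(k)\le-1\mid Z)\ge\delta .$$

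Here $Z$ may be the whole trajectory of any process, and the conditional laws may vary with $m$, $k$ and $Z$.

## III. BLIND SOURCE SEPARATION

### A. Criteria

Let $\mathcal R(o_m)=2\rho(g_m)$ be the range of output $m$. Let $R_{o,K}$ be the sample covariance of $K\ge P$ stacked output vectors. The criterion $J_{s1}$ of [1] is

$$J_K(W)=\frac{(\det R_{o,K})^{1/(2K)}}{\prod_m\mathcal R(o_m)} .$$

Each criterion is set to zero when its numerator vanishes. Theorem 3 of [1] asserts that, under (A1) and $R_{K+P-1}\succ0$, the global maxima of $J_K$ are the perfect separators. The upper bound (22) in its proof contains an auxiliary matrix that depends on the separator, and the conclusion can fail.

**Proposition 1:** For every $p\ge1$ and $K\ge3$ there are an equalizable channel with $P=3$ and a record satisfying (A1) and $R_{K+2}\succ0$ for which no perfect separator maximizes $J_K$.

*Proof:* See Appendix B.

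The cause is that $J_K$ gives different values to different delays. A numerator of the type used in [5], [6] does not, and it can be computed from a finite record.

If $q=p$, put $\Pi(\omega)=I$. If $q>p$, let $\mathcal V$ be the space of $1\times q$ filters with $2P-1$ taps whose output on the observed mixtures is constant. This is the null space of a sample covariance matrix, as in subspace methods [16]. Let $\Pi(\omega)$ be the orthogonal projector onto the common kernel of the $\hat v(\omega)$, $v\in\mathcal V$. Define

$$J_\infty(W)=\frac{\exp\left(\frac12\oint\log\det\big(\hat W\Pi\hat W^H\big)\right)}{\prod_m\mathcal R(o_m)} .$$

**Theorem 1:** Assume the setup of Section II and (A2). If $q>p$, assume also $R_{3P}\succ0$.

(a) If $\varepsilon=0$, the set of global maxima of $J_\infty$ equals the set of perfect separators.

(b) For any $\varepsilon\in[0,1]$, let $W$ score at least as high as some perfect separator. Then $\frac1p\sum_m\iota(g_m)\le5\varepsilon$, and all but at most $17\varepsilon p$ sources are dominant in some output.

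*Proof:* See Appendix C.

For $\varepsilon=0$, sufficient scattering of the windows in the sense of [7] gives $\rho(g)>\|g\|_2$ whenever $g^\flat\ne0$. Condition (A2) adds a margin but uses the smaller norm $\|g\|_{\rm av}$. This norm discounts narrowband filters, whose outputs have few degrees of freedom in a short record.

The same condition also repairs the guarantee for the original criterion.

**Theorem 2:** Assume (A2), $\varepsilon=0$, and a channel that is equalizable at every delay. Suppose that $R_{K+P-1}\succ0$ has condition number at most $\kappa$ and that $K\ge600\sqrt\kappa\,P$. Then $J_K$ attains its maximum, and every global maximum is a perfect separator.

*Proof:* See Appendix D.

### B. Record Length Analysis

We now state the main result.

**Theorem 3:** Assume (A3) and let $B\ge1$. There are $C,c>0$, depending only on $\delta$ and $B$, such that if

$$T\ge C\,P\,(p+\log P),$$

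then (A2) and $R_{3P}\succ0$ hold with probability at least

$$1-e^{-cT/P}-\Pr(\|R_P\|>B).$$

On this event Theorem 1 applies to every equalizable channel. In particular, if $\varepsilon=0$, the global maxima of $J_\infty$ are exactly the perfect separators.

If instead $T\ge CpP^2$, the same conclusions hold with probability at least $1-e^{-cT/P}$, with constants depending only on $\delta$.

*Proof:* See Appendix E.

The proof splits each filter into a spectrally flat part and a peaked part, at a level adapted to the filter. Outputs of narrowband filters concentrate weakly, but such filters also have small covering numbers. The level is chosen so that these two effects match.

**Proposition 2:** Let $n_H$ be the dimension of the space of attainable rows of $G$. Then $n_H\ge pM$. If $T\le n_H$, the conclusion of Theorem 1(a) fails for every record on which perfect separators have nonconstant outputs. It fails even if $\Pi(\omega)$ is replaced by the projector onto the column space of $\hat H(\omega)$.

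*Proof:* See Appendix F.

If $M\ge L$, then $pM>pP/2$. The first bound of Theorem 3 then has optimal order for $J_\infty$ when $\log P=O(p)$. It is within a factor $O(1+\log P)$ of optimal for all $p$.

### C. Extension to Complex Signals

Regard real and imaginary parts as $2p$ real sources, and evaluate $J_\infty$ on the real representation of a complex separator. A perfect complex separator is perfect in the real sense exactly when each gain is real or purely imaginary, and scaling achieves this. Hence, if the $2p$ real sources satisfy the hypotheses of Theorem 3 with $\varepsilon=0$, these separators are exactly the global maxima among complex separators, with the stated probability.

## IV. EXAMPLES

The covariance hypotheses can be checked with the following multichannel form of a bound in [12], [13].

**Lemma 1:** Let $\xi_m(k)$, $m\le p$, be independent and centered, bounded by 4, with variances in $[2\delta,4]$. If the record length satisfies $N_s\ge C\ell(p+\log\ell)$, then with probability at least $1-e^{-cN_s/\ell}$ the sample covariance of the windows of length $\ell$ has its eigenvalues in $[\delta,5]$. The constants depend only on $\delta$.

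*Proof:* See Appendix G.

### A. Communication and Non-Stationary Sources

Suppose that (A3) holds with $\varepsilon=0$ and zero conditional means. This covers equiprobable PAM and square QAM symbols. It also covers dependent sources whose symmetric laws vary in time under a common latent process.

Lemma 1 gives $B=5$ and $\kappa=5/\delta$. Take $K=\lceil600\sqrt{5/\delta}\rceil P$. If $T\ge C(\delta)P(p+\log P)$, then with probability at least $1-e^{-cT/P}$ Theorem 1(a) applies to every equalizable channel. On the same event, Theorem 2 applies to every channel equalizable at every delay.

### B. Correlated Sources

Let $Z$ be a sequence of $p$-vectors of independent fair signs. Let $F$ be a $p\times p$ filter with at most $P$ taps whose rows have $\ell_1$ norm at most $1-2\delta$. Given $Z$, draw independent signs $s_m(k)$ with means $(F*Z)_m(k)$. Then (A3) holds with $\varepsilon=0$.

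Distinct samples have the same covariances as in $F*Z$, in both space and time. Two sources can have correlation $(1-2\delta)^2$. Apply Lemma 1 to $Z$ with $\ell=2P-1$, and conditionally to $s-F*Z$ with $\ell=P$. The triangle inequality for sample standard deviations shows that $B=5(1+\sup_\omega\|\hat F(\omega)\|)^2$ is valid outside an event of probability $2e^{-cT/P}$.

### C. Continuous Sources

Independent uniform samples, scaled to $[-1-\varepsilon,1+\varepsilon]$ with $0<\varepsilon\le1$, satisfy (A3) with $\delta=\varepsilon/(2+2\varepsilon)$. Thus $C(\varepsilon)P(p+\log P)$ samples give average interference at most $5\varepsilon$ with high probability.

## V. CONCLUSION

Under (A3) with $\varepsilon=0$ and a covariance bound, the record length that guarantees exact convolutive separation drops from $2^{pP}$ to $O(P(p+\log P))$. The results concern global maxima in the noiseless model and do not address the convergence of iterative algorithms. The constants produced by the proofs are far too large to serve as design rules. We have not shown that the term $P\log P$ or the covariance bound is necessary.

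## APPENDIX

### A. Preliminaries

We use the following standard results, with absolute constants.

- *Convex concentration* [17]. If $f$ is a convex, $\Lambda$-Lipschitz function of independent vectors, each confined to a set of diameter at most 5, then $\Pr(|f-\mathbb Ef|\ge r)\le Ce^{-cr^2/\Lambda^2}$.
- *Sudakov's inequality* [18]. Let $\gamma$ be standard Gaussian. If $\mathbb E\sup_{v\in\mathcal D}\langle\gamma,v\rangle\le b$, then $\mathcal D$ is covered by at most $\exp(Cb^2/r^2)$ balls of radius $r$.
- *Hanson–Wright inequality* [18]. For independent centered coordinates bounded by 4, $\xi^TA\xi$ deviates from its mean by $r$ with probability at most $2\exp(-c\min\{r^2/\|A\|_F^2,\ r/\|A\|\})$.
- *Vapnik–Chervonenkis inequality* [19]. For $k>n$ independent points in $\mathbb R^n$, all half-spaces have empirical frequency within $r$ of their average probability, except with probability $C(2ek/(n+1))^{n+1}e^{-ckr^2}$. The symmetrization proof does not require identical laws.
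- *Bernstein's inequality* [20]. A trigonometric polynomial $F$ of degree at most $\ell$ satisfies $\|F'\|\le\ell\|F\|$ in $L^1$ and in $L^\infty$. By the Riesz interpolation formula, this holds for coefficients in any normed space. In particular, $\sup\|F\|$ is at most twice the maximum over $7\ell$ equispaced points.

Let $\Omega_k$ be the grid of $k$ Fourier frequencies. For a filter $v$ with $\ell$ taps, any scalar $a$ and any coordinate $i$,

$$\Big|\sum_{\omega\in\Omega_k}\|\hat v(\omega)\|_2-k\|v\|_{\rm av}\Big|\le7\ell\,\|v-ae_i\|_{\rm av}.\tag{1}$$

Indeed, the left side is at most the total variation of $\|\hat v\|_2$. Multiply $\hat v$ by $e^{j\omega l}$, where $l$ is the lag of $i$. The term $ae_i$ becomes constant, and Bernstein's inequality bounds the variation by $2\pi\ell\|v-ae_i\|_{\rm av}$.

The next lemma separates large and small coefficients, following Montgomery-Smith [21]. For $w\neq0$ put

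$$h(w)=\|w\|_2\min\{2,\ 0.99\|w\|_2/\|w\|_\infty\}.$$

**Lemma 2:** Let the $s_k$ be independent, with $|s_k|\le2$, $\Pr(s_k\ge1)\ge\delta$ and $\Pr(s_k\le-1)\ge\delta$. There is $\beta_0(\delta)>0$ such that every $w\ne0$ has a center $\mu$ with

$$\Pr(ws\ge\mu+h(w))\ge\beta_0,\qquad \Pr(ws\le\mu-h(w))\ge\beta_0 .$$

*Proof:* Each $s_k$ has variance at least $2\delta$. Normalize $\|w\|_2=1$. Call an entry small if its magnitude is below $\tau$, and let $r$ be the $\ell_2$ norm of the small entries.

If $r>0.1$, their contribution has standard deviation at least $0.1\sqrt\delta$, and its centered terms are bounded by $4\tau$. By the Berry–Esseen theorem, it deviates from its mean by 2 in each direction with probability at least $\Phi(-20/\sqrt\delta)-C\tau/\sqrt\delta$, where $\Phi$ is the normal distribution function. Fix $\tau(\delta)$ so that this is positive. Take $\mu$ to be that mean plus a median of the remaining sum.

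If $r\le0.1$, there are at most $\tau^{-2}$ large entries, and their $\ell_1$ norm is at least $0.99/\|w\|_\infty$. They contribute at least this amount in each direction with probability at least $\delta^{1/\tau^2}$. Take $\mu$ to be a median of the sum over the small entries. ∎

If $a\ge0$, $0.999\le\|w\|_2\le1$ and $\|w\|_\infty\le a+0.01$, then

$$a+h(w)\ge\sqrt{a^2+1}+0.33.\tag{2}$$

For $a\ge0.45$, use $h(w)\ge0.98$ and $\sqrt{a^2+1}-a\le0.65$. For $a<0.45$, use $h(w)=2\|w\|_2$ and $\sqrt{a^2+1}-a\le1$.

Since $h(w)\le\|w\|_1$, taking $w=g^\flat$ in (2) after normalization gives $\|g\|_1\ge\|g\|_2+0.33\|g^\flat\|_2$. Under (A1) we have $\rho(g)=\|g\|_1$, so (A1) implies (A2).

### B. Proof of Proposition 1

Take a record over $\{-1,1\}^p$ that contains every word of length $K+2$. Append the sample $(\tau,1,\dots,1)^T$ with $\tau\in[-1,1]$. Then (A1) and $R_{K+2}\succ0$ hold. For $d\in\{0,1\}$, let $G_d$ produce $s_1(k-d),s_2(k),\dots,s_p(k)$.

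The value $J_K(G_1)$ does not depend on $\tau$. For $G_0$, only the last stacked output $o$ depends on $\tau$. The scatter matrix is $S+c(o-\bar o)(o-\bar o)^T$, where $S\succ0$ and $\bar o$ come from the earlier outputs and $c>0$. Its determinant is a nonconstant quadratic in $\tau$. Hence we can fix $\tau$ and $\{d,d'\}=\{0,1\}$ with $J_K(G_{d'})>J_K(G_d)$.

Let $M=1$, and let the $p+1$ mixtures be the outputs of $G_d$ together with $s_1(k-d')+\eta s_1(k-2)$, where $\eta\ne0$. Up to order and scale, $G_d$ is the only attainable perfect system. Using the last mixture in place of the first gives a value that tends to $J_K(G_{d'})$ as $\eta\to0$. For small $\eta$ it exceeds $J_K(G_d)$. ∎

### C. Proof of Theorem 1

Let $W_0$ be a perfect separator with overall filter $G_0$. Its existence shows that $\hat H(\omega)$ has rank $p$ for every $\omega$. We claim that $\Pi(\omega)$ projects onto its column space. This is clear if $q=p$.

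Let $q>p$. For $v\in\mathcal V$, the filter $v*H$ has at most $3P$ taps and constant output. It vanishes because $R_{3P}\succ0$, so the column space lies in the common kernel. Conversely, the rows of

$$e^{-j\omega(P-1)}\big(I-\hat H\hat G_0^{-1}\hat W_0\big)$$

are causal filters with at most $2P-1$ taps that annihilate $H$. They belong to $\mathcal V$, and any vector they annihilate lies in the column space. This proves the claim.

Thus $\Pi=\hat H(\hat H^H\hat H)^{-1}\hat H^H$, and for a constant $c_H>0$ independent of $W$,

$$J_\infty(W)=c_H\,\frac{\exp\oint\log|\det\hat G|}{\prod_m\rho(g_m)}.\tag{3}$$

We may assume that all rows are nonzero, with $\|g_m\|_{\rm av}=1$. Write $\iota_m=\iota(g_m)$, and let $a_m$ be the dominant entry of $g_m$. Then $1-\iota_m\le|a_m|\le1$.

Among the rows with a given dominant source, call one with the least $\iota_m$ the *leader* and the others *followers*. A follower is *close* if $\iota_m<1/4$. Let $m$ be a close follower with leader $l$. Subtracting a suitable shift of $(a_m/a_l)g_l$ from $g_m$ cancels the dominant entry and leaves average gain at most

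$$\tfrac14+\tfrac43\cdot\tfrac14=\tfrac7{12}.\tag{4}$$

These row operations preserve $\det\hat G$. By the Hadamard and Jensen inequalities, $\exp\oint\log|\det\hat G|$ is at most the product of the average gains of the resulting rows. If there are $k$ close followers, (A2) therefore gives

$$J_\infty(W)\le c_H(7/12)^k\prod_m(1+\iota_m/4)^{-1}.\tag{5}$$

Every perfect separator has value at least $c_H(1+\varepsilon)^{-p}$. For $\varepsilon=0$, (5) shows that the maximum is $c_H$. It is attained exactly when all $\iota_m$ vanish and there are no followers. This proves (a).

In (b), comparison with (5) gives

$$k\log(12/7)+\sum_m\log(1+\iota_m/4)\le p\varepsilon .$$

Since $\log(1+\iota/4)\ge\iota/5$ on $[0,2]$, the first claim follows. Each follower contributes at least $\log(17/16)\ge1/17$. The number of followers equals the number of sources that are dominant in no output, which gives the second claim. ∎

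### D. Proof of Theorem 2

Let $\Gamma_k(v)$ be the convolution matrix formed by $k$ consecutive shifts of a filter $v$ with $\ell$ taps. It is a submatrix of a block circulant matrix with $k+\ell-1$ rows, whose singular values are the grid values of $\|\hat v\|_2$. By (1),

$$\|\Gamma_k(v)\|_*\le(k+8\ell)\|v\|_{\rm av}.\tag{6}$$

Normalize and classify the rows of $G$ as in Appendix C. Form a perfect system $G_0$ by keeping the dominant position of each leader and assigning the unused sources to the followers. It is attainable by hypothesis.

Let $Q$ stack the blocks $Q_m=\Gamma_K(g_m)$, so that $R_{o,K}=QRQ^T$ with $R=R_{K+P-1}$. Order the columns as $Q=[X\ Y]$, where $X$ consists of the $Kp$ columns selected by $G_0$. These include the lags $P-1,\dots,K-1$ of every source. Hence each block $Y_m$ is supported on its first $P$ and last $P$ rows. By (6), $\|Y_m\|_*\le18P$. For a leader, $Y_m$ contains only entries of $g_m^\flat$, so $\|Y_m\|_*\le18P\iota_m$.

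Partition $R$ into corresponding blocks $R_{11},R_{12},R_{21},R_{22}$. Put $A=R_{21}R_{11}^{-1}$ and $X'=X+YA$. From $AR_{11}A^T\preceq R_{22}$ we get $\|A\|\le\sqrt\kappa$. Taking the Schur complement gives

$$QRQ^T\preceq X'R_{11}X'^T+\|R\|\,YY^T .$$

If $X'$ is invertible, factor out the first term and use $\|R\|R_{11}^{-1}\preceq\kappa I$. This gives

$$\det(QRQ^T)\le\det R_{11}\cdot\det(Q'Q'^T),\qquad Q'=[X'\ \ \sqrt\kappa\,Y].$$

The inequality extends to all $X'$ by continuity. Since $Q'=[X\ 0]+Y[A\ \sqrt\kappa I]$, its blocks satisfy

$$\|Q'_m\|_*\le\|X_m\|_*+\sqrt{2\kappa}\,\|Y_m\|_* .$$

*Leaders.* Complete $Q_m$ to a block circulant matrix with $K+P-1$ rows. By (1), its nuclear norm is at most $K+P-1+7P\iota_m$. The added rows are $a_mE+U$. Here $E$ consists of $P-1$ distinct unit rows supported outside the columns of $X$, and $\|U\|_*\le9P\iota_m$ by (6). Subtracting $U$ and $Y_m$ leaves a block diagonal matrix, so

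$$\|X_m\|_*+|a_m|(P-1)\le K+P-1+34P\iota_m .$$

Thus $\|X_m\|_*\le K+35P\iota_m$ and $\|Q'_m\|_*\le K+61\sqrt\kappa P\iota_m$.

*Followers that are not close.* Here $\|Q'_m\|_*\le K+34\sqrt\kappa P\le K+136\sqrt\kappa P\iota_m$.

*Close followers.* Apply the subtraction leading to (4) to all rows of $Q'_m$ except the first $2P$ and the last $2P$. All rows involved coincide with rows of $Q$, and $\det(Q'Q'^T)$ is unchanged. The modified rows are shifts of a filter with at most $2P$ taps. By (6), the new block has nuclear norm at most

$$\tfrac7{12}(K+12P)+20P+26\sqrt\kappa P<K .$$

By Fischer's inequality and the arithmetic-geometric mean inequality, $\det(Q'Q'^T)^{1/(2K)}$ is at most the product of these nuclear norms, each divided by $K$. Also $J_K(G_0)=2^{-p}(\det R_{11})^{1/(2K)}$. Using (A2) and $136/600<0.23$, we obtain

$$J_K(G)\le J_K(G_0)\prod_m\frac{1+0.23\,\iota_m}{1+0.25\,\iota_m},$$

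with strict inequality if there is a close follower. Every imperfect separator is therefore beaten by a perfect one. Up to scaling there are finitely many perfect systems, so the maximum is attained. ∎

### E. Proof of Theorem 3

It suffices to prove the assertions about (A2) for $P\ge3$. Indeed, we can apply them to the $T-2P\ge T/2$ windows of length $3P$. Splitting a filter into three consecutive parts gives $\|R_{3P}\|\le6\|R_P\|$. Condition (A2) for length $3P$ implies $R_{3P}\succ0$, and by zero padding it implies (A2) for length $P$.

Condition on $Z$ throughout, and put $\beta=\delta\beta_0$. By continuity and symmetry it is enough to treat

$$g=ae_i+u,\qquad u\ne0,\quad u_i=0,\quad a\ge\|u\|_\infty .$$

*The case $T\ge CpP^2$.* Normalize $\|u\|_2=1$ and keep every $P$th window. These windows are independent. Let $\mu_t$ be the center of $ux_t$ from Lemma 2, and let $b$ be a median of these centers. Entry $i$ of $x_t$ is independent of $ux_t$. Hence each of the half-spaces

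$$\{x:gx\ge b+a+h(u)\},\qquad\{x:gx\le b-a-h(u)\}$$

has average probability at least $\beta/2$. By the Vapnik–Chervonenkis inequality, except with probability $e^{-cT/P}$, every such half-space contains a window. Then $\rho(g)\ge a+h(u)$, and (2) gives (A2).

*The case $T\ge CP(p+\log P)$.* Index the record cyclically. For a circular filter $v$ of length $N_s$, let $C_v$ be its $N_s\times pN_s$ convolution matrix. Its singular values are $\|\hat v(\omega)\|_2$, $\omega\in\Omega_{N_s}$. Write $\mathsf A$ for the average over this grid, so that $\|v\|_2^2=\mathsf A\|\hat v\|_2^2$.

For a filter $u$ with $P$ taps, $T$ entries of $C_us$ are the outputs $ux_t$, and the other $P-1$ wrap around. Put $s_t^{(i)}=(C_{e_i}s)_t$. A constant $\alpha\in(0,10^{-4}]$, depending only on $\beta$, will be fixed in Step 2.

**Step 1: Choice of level.** Put $f=\|\hat u\|_2$ and $E(\lambda)=\mathsf A\min(f,\lambda)^2$. Call $u$ *balanced at level* $\lambda$ if

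$$E(\lambda)=1,\qquad E(\tau\lambda)\le\tau^\alpha\quad\text{for all }\tau>0 .$$

Every $u\ne0$ has a balanced positive multiple. To see this, maximize $E(\lambda)\lambda^{-\alpha}$, which tends to zero at both ends of $(0,\infty)$, and then rescale $u$ and $\lambda$ together.

Let $u$ be balanced. Clearly $\lambda\ge1$. Also $f_{\max}\ge\lambda$, since otherwise $E(f_{\max})=1$ would violate the definition. Therefore

$$f_{\max}^2\le P\|u\|_2^2=PE(f_{\max})\le P(f_{\max}/\lambda)^2,$$

and so $1\le\lambda\le\sqrt P$.

For $\tau>1$, let $\pi(\tau)$ be the fraction of the grid on which $f>\tau\lambda$. Then

$$\pi(\tau)(\tau^2-1)\lambda^2\le E(\tau\lambda)-E(\lambda)\le\tau^\alpha-1\le2\alpha(\sqrt\tau-1).$$

Thus $\pi(\tau)\le2\alpha\lambda^{-2}\tau^{-3/2}$. Letting $\tau\downarrow1$, and separately integrating over $\tau$, gives

$$\mathsf A\,1_{\{f>\lambda\}}\le2\alpha/\lambda^2,\qquad \mathsf A(f-\lambda)_+\le4\alpha/\lambda.\tag{7}$$

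Define the peaked part $v$ by $\hat v=\hat u\,(1-\lambda/f)_+$ on the grid. It is real because $f$ is even. We have $\|u-v\|_2=1$, and (7) gives $\|v\|_\infty\le4\alpha$. Since $u_i=0$, we can write

$$u=v+w+\theta e_i,\qquad w_i=0,\quad|\theta|\le4\alpha,$$

where the flat part $w$ satisfies

$$0.999\le\|w\|_2\le1,\qquad\|w\|_\infty\le\|u\|_\infty+4\alpha,\qquad\|C_w\|\le2\lambda.\tag{8}$$

Moreover, $\mathsf A\|\hat u\|_2\le1+4\alpha$ and $\mathsf A\|\hat g\|_2\le\sqrt{a^2+1}+8\alpha$. We may assume $7P/N_s\le10^{-3}$, and then (1) gives

$$\|u\|_{\rm av}\le1.01,\qquad\|g\|_{\rm av}\le\sqrt{a^2+1}+0.01.\tag{9}$$

**Step 2: One balanced filter.** Fix $u$, $i$ and $\lambda$. We claim that, except with probability $Ce^{-c_1N_s/\lambda^2}$ where $c_1=c_1(\beta)$, there is a number $b$ for which each of the following holds at no fewer than $\beta N_s/8$ indices $t$:

$$\begin{aligned}s_t^{(i)}\ge1\quad&\text{and}\quad(C_us)_t\ge b+h(w)-0.02,\\ s_t^{(i)}\le-1\quad&\text{and}\quad(C_us)_t\le b-h(w)+0.02.\end{aligned}\tag{10}$$

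By (7), $C_v$ has rank $r\le2\alpha N_s/\lambda^2$, and its nonzero singular values $\sigma_k$ sum to at most $4\alpha N_s/\lambda$. The projection of $s-\mathbb Es$ onto its row space has expected norm at most $2\sqrt r\le\sqrt{N_s}/\lambda$. By convex concentration, this norm is at most $2\sqrt{N_s}/\lambda$, except with probability $Ce^{-cN_s/\lambda^2}$. Then $C_vs$ lies in a fixed $r$-dimensional ellipsoid with semiaxes $a_k=2\sigma_k\sqrt{N_s}/\lambda$.

Put $\zeta=\beta/800$ and $r_0=\zeta\sqrt{N_s}$. Let $\mathcal N$ be a maximal $r_0$-separated subset of this ellipsoid. Within its affine span, the balls of radius $r_0/2$ about these points have disjoint interiors. They lie in the ellipsoid with semiaxes $2a_k+r_0$. Comparing volumes gives

$$\log|\mathcal N|\le\sum_{k\le r}\log\Big(2+\frac{4a_k}{r_0}\Big)\le r+\frac4{\zeta\lambda}\sum_k\sigma_k\le\frac{18\alpha}\zeta\cdot\frac{N_s}{\lambda^2}.\tag{11}$$

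Fix $\psi\in\mathcal N$. Let $\mu_t$ be the center of $(C_ws)_t$ from Lemma 2, and let $b$ be a median of the numbers $\psi_t+\mu_t$. Put

$$z_t=1_{\{s_t^{(i)}\ge1\}},\qquad\phi_t=1+100\big((C_ws)_t+\psi_t-b-h(w)\big),$$

$$S=\sum_t\min\{z_t,(\phi_t)_+\}=\sum_t(\phi_t)_+-\sum_t(\phi_t-z_t)_+ .$$

Since $w_i=0$, the variables $z_t$ and $\phi_t$ are independent for each $t$. For at least half of the indices, the term of $S$ therefore equals 1 with probability at least $\beta$. Thus $\mathbb ES\ge\beta N_s/2$.

The last two sums are convex functions of the independent pairs $(s_m(k),1_{\{s_m(k)\ge1\}})$, with Lipschitz constants at most $201\lambda\sqrt{N_s}$. Hence $S\ge\beta N_s/4$, except with probability $Ce^{-c_0\beta^2N_s/\lambda^2}$, where $c_0$ is absolute. The same argument applies to the lower tail, with the same $b$.

Now fix $\alpha$ so that $18\alpha/\zeta\le c_0\beta^2/2$. By (11), a union bound makes both estimates valid for all $\psi\in\mathcal N$. Choose $\psi$ within $r_0$ of $C_vs$. Replacing $\psi$ by $C_vs$ while keeping $b$ changes $S$ by at most $100\zeta N_s=\beta N_s/8$. At least $\beta N_s/8$ terms therefore remain positive. Since $|\theta s_t^{(i)}|\le0.01$, this proves (10).

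**Step 3: Covering the balanced filters.** Let $\mathcal U_{k,i}$ be the set of filters with $P$ taps and $u_i=0$ that are balanced at a level in $[2^k,2^{k+1})$. Put

$$D=P(p+\log P),\qquad\eta=10^{-3}\sqrt{\beta/B},\qquad\nu=(\eta/4)^{2/\alpha}.$$

Split $u\in\mathcal U_{k,i}$ as in Step 1, but at level $\nu\lambda$. This gives $u=u'+u''$ with $\|u''\|_2=E(\nu\lambda)^{1/2}\le\eta/4$ and

$$\mathsf A\|\hat u'\|_2=\mathsf A(f-\nu\lambda)_+\le\mathsf A(f-\lambda)_++\frac{E(\lambda)}{\nu\lambda}\le\frac2{\nu2^k}.$$

Let $\mathcal D$ consist of the restrictions to the first $P$ taps of all circular filters $v$ with $\mathsf A\|\hat v\|_2\le1$. Restriction is an orthogonal projection that fixes $u$. Hence $u$ is within $\eta/4$ of $2^{1-k}\nu^{-1}\mathcal D$.

For a standard Gaussian filter $\gamma$ with $P$ taps, Parseval's identity gives

$$\mathbb E\sup_{v\in\mathcal D}\langle\gamma,v\rangle\le\mathbb E\sup_\omega\|\hat\gamma(\omega)\|_2\le C\sqrt D .$$

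For the last bound, reduce to $7P$ frequencies by Bernstein's inequality. At each frequency the norm has mean at most $\sqrt{pP}$ and is $\sqrt P$-Lipschitz in $\gamma$, so Gaussian concentration applies.

Sudakov's inequality now covers $\mathcal U_{k,i}$ by $\exp(C_2D4^{-k})$ balls of radius $\eta/2$, where $C_2=C_2(\delta,B)$. Choosing a point of $\mathcal U_{k,i}$ from each ball that meets it gives an $\eta$-net inside $\mathcal U_{k,i}$.

**Step 4: All filters.** Apply Step 2 to every net point, for all $i\le pP$ and all $k\ge0$ with $4^k\le P$. If $T\ge CD$ with $C$ large enough, the total failure probability is at most

$$\sum_{i,k}C\exp\big(4^{-k}(C_2D-c_1N_s/4)\big)\le CpP^2e^{-c_1N_s/(8P)}\le e^{-cT/P}.$$

Suppose that no failure occurs and that $\|R_P\|\le B$. Scale $g=ae_i+u$ so that $u$ is balanced. Let $u^\circ$ be a net point within $\eta$ of $u$, with flat part $w^\circ$. By (8), $\|w^\circ\|_\infty\le a+\eta+4\alpha\le a+0.01$.

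The numbers $(u-u^\circ)x_t$ have sample variance at most $B\eta^2$. All but $\beta T/100$ of them therefore lie within $0.01$ of their sample mean. We may also assume that the number $P-1$ of wrapped indices is at most $\beta N_s/100$. Each line of (10) for $u^\circ$ thus holds at some index that is neither exceptional nor wrapped.

Subtract the outputs of $g$ at these two indices. Both $b$ and the sample mean cancel. By (2) and (9),

$$\rho(g)\ge a+h(w^\circ)-0.03\ge\sqrt{a^2+1}+0.30\ge\|g\|_{\rm av}+\tfrac14\|u\|_{\rm av}.$$

This is (A2). Averaging the conditional failure bound over $Z$ completes the proof. ∎

### F. Proof of Proposition 2

Some $p\times p$ minor of $\hat H$ is not identically zero. Distinct separator rows supported on the corresponding sensors give distinct overall rows, so $n_H\ge pM$.

Constancy of an output imposes $T-1$ linear conditions. If $T\le n_H$, some attainable row $v=w*H\ne0$ therefore has constant output. Choose a source $m$ with $\hat v_m\not\equiv0$. Add $\tau v$ to the row of a unit-gain perfect system that extracts this source, with delay $d$. No range changes, and $|\det\hat G|=|e^{-j\omega d}+\tau\hat v_m|$.

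By Jensen's formula, the geometric mean on the unit circle of the modulus of a polynomial of degree below $P$ is at least $2^{-P}$ times its largest coefficient in magnitude. Hence (3), which is the criterion with the true projector, tends to infinity with $\tau$.

It remains to treat the projector computed from the data when $q>p$. The converse inclusion in Appendix C does not use $R_{3P}\succ0$, so the range of $\Pi$ lies in the column space of $\hat H$. It is also annihilated by $\hat w$, because $w\in\mathcal V$. Thus $\Pi$ has rank below $p$ almost everywhere, and $J_\infty$ vanishes identically. ∎

### G. Proof of Lemma 1

Let $\Xi$ have the $N_s$ circular windows as rows. The matrix $\Xi^T\Xi/N_s$ is block Toeplitz, and its mean is diagonal with entries in $[2\delta,4]$. Its deviation from the mean has norm at most $\sup_\omega\|\Delta(\omega)\|$, where

$$\Delta(\omega)=\sum_{|l|<\ell}(r_l-\mathbb Er_l)e^{j\omega l},\qquad r_l=\frac1{N_s}\sum_k\xi(k+l)\xi(k)^T .$$

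For a unit vector $x\in\mathbb C^p$, $x^H\Delta(\omega)x$ is a centered quadratic form in $\xi$. Its matrix has operator norm and squared Frobenius norm at most $2\ell/N_s$. Apply the Hanson–Wright inequality at level $\delta/16$, over $7\ell$ frequencies and a $1/4$-net of at most $9^{2p}$ unit vectors. This gives $\sup\|\Delta\|\le\delta/4$, except with probability $C\ell9^{2p}e^{-cN_s/\ell}$.

Let $\Xi_0$ consist of the wrapped rows, which involve at most $2\ell$ cyclically consecutive samples. Then $\|\Xi_0\|$ is at most the supremum over $\omega$ of the norm of their Fourier transform. At each frequency this norm is convex and $\sqrt{2\ell}$-Lipschitz, with mean at most $\sqrt{8p\ell}$.

Let $b$ be the sum of the $T_\ell=N_s-\ell+1$ unwrapped windows, divided by $\sqrt{T_\ell}$. Its norm is convex and $\sqrt\ell$-Lipschitz, with mean at most $2\sqrt{p\ell}$. Convex concentration and a frequency grid give $\|\Xi_0\|^2\le\delta N_s/4$ and $\|b\|_2^2\le\delta N_s/4$, except with probability $C\ell e^{-cN_s/\ell}$.

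The sample covariance equals $(\Xi^T\Xi-\Xi_0^T\Xi_0-bb^T)/T_\ell$. Since $0.9N_s\le T_\ell\le N_s$, its eigenvalues lie in $[\delta,5]$. The assumed record length absorbs the prefactors in the failure probabilities. ∎

## REFERENCES

[1] H. A. Inan and A. T. Erdogan, "A convolutive bounded component analysis framework for potentially nonstationary independent and/or dependent sources," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[3] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

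[5] D.-T. Pham, "Contrast functions for blind separation and deconvolution of sources," *Proc. ICA*, 2001.

[6] H. A. Inan and A. T. Erdogan, "Convolutive bounded component analysis algorithms for independent and dependent source separation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[7] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," *Proc. ICASSP*, 2023.

[9] T. R. Dean, M. Wootters, and A. J. Goldsmith, "Blind joint MIMO channel estimation and decoding," arXiv:1802.01049.

[10] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

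[11] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," arXiv:1907.07258.

[12] M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

[13] B. Djehiche, O. Mazhar, and C. R. Rojas, "Finite impulse response models: A non-asymptotic analysis of the least squares estimator," arXiv:1911.12794.

[14] S. Mendelson and G. Paouris, "Stable recovery and the coordinate small-ball behaviour of random vectors," arXiv:1904.08532.

[15] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Fast metric embedding into the Hamming cube," arXiv:2204.04109.

[16] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

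[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] V. Vapnik and A. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[20] A. Zygmund, *Trigonometric Series*, vol. II, ch. X. Cambridge University Press, 1959.

[21] S. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, vol. 109, 1990.
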